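\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}

\begin{document}

\noindent{\Large\bf Characterizations of symmetry by extremal order statistics, and a
counterexample to the Konstantopoulos--Yuan conjecture}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\it\small Abstract. Two natural variants of Ahsanullah's characterization of symmetry
reduce to the equation $F^n*G^m=F^m*G^n$ for distribution functions with left endpoint $0$.
Konstantopoulos and Yuan conjectured that for $m\ne n$ this equation forces $F=G$. We disprove the
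conjecture. For any finite $N$ and $r$ there is a continuum of $C^r$ distribution functions on the
half-line, any two of which satisfy the equation for all $m,n\le N$. The conjecture does hold if one
of the two functions vanishes at the endpoint and is infinitely smooth and not flat there. Under this
condition we obtain characterizations of symmetry about a known center and, for bounded support,
about an unknown center. For bounded support and order $k\ge3$ we also show that the sample mean may
replace the center in Ahsanullah's characterization, with no smoothness assumption.}

\section{Introduction}

Linnik \cite{Lin} proposed to test a hypothesis by comparing two statistics whose equidistribution
characterizes it. The consistency of such a test rests on the converse half of the characterization,
so one needs to know the class of laws in which this converse is true. See \cite{Nik} for a survey.

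Let $X_{1,k}\le\dots\le X_{k,k}$ be the order statistics of $k$ i.i.d.\ observations. Following
Baringhaus and Henze \cite{BH}, Nikitin and Ahsanullah \cite{NA} built tests of symmetry from a
result of \cite{Ahs}:

\smallskip
{\it For $k\ge2$, an absolutely continuous law is symmetric about zero iff $|X_{1,k}|\eqd|X_{k,k}|$.}
\smallskip

\noindent Related characterizations are given in \cite{BS}, \cite{MO1}, and tests with an estimated
center are studied in \cite{MO2}.

Each statistic in this characterization involves a single order statistic. Once two order statistics
are combined, a convolution appears. This happens if we add $|X_{1,k}|$ and $|X_{k,k}|$, and also if
we replace an unknown center by the median of a triple. As we show in section 3, both variants lead to
\begin{equation}\label{main}
F^n*G^m=F^m*G^n .
\end{equation}
Here $F^n$ is the ordinary power, $(f*g)(x)=\int f(y)g(x-y)\,dy$, and $F,G$ belong to the class $\cD$
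of df's that vanish for $x<0$ and are positive for $x>0$. Symmetry corresponds to $F=G$. For
independent samples from $F$ and $G$, equation (\ref{main}) says that
$X_{n,n}+Y_{m,m}\eqd X_{m,m}+Y_{n,n}$.

The same equation arose in the identification of auction models \cite{LX}. It means that the ratio
of the Laplace transforms of $F^n$ and $F^m$ does not change when $F$ is replaced by $G$.
Konstantopoulos and Yuan \cite[Theorem 2]{KY} proved that for $m\ne n$ it implies $F=G$, provided both
functions are right analytic at every point. In \cite[Section 4]{KY} they conjectured that this
assumption is superfluous. In particular, they conjectured that the ratio of the Laplace transforms of
the two largest order statistics determines the df. Our main result refutes both statements, for all
exponents.

\begin{theorem}\label{T1}
Let $N\ge2$ and $r\ge1$ be integers. There is a family of continuum many df's in $\cD$ such that any
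two of them satisfy {\rm(\ref{main})} on $[0,\infty)$ for all $1\le m,n\le N$. Each member $F$ belongs
to $C^r(\R)$, has $F'>0$ on $(0,\infty)$, and satisfies $1-F(x)=O(e^{-x})$.
\end{theorem}

The df of $X_{j,k}$ is a polynomial of degree $k$ in $F$ with no constant term. Hence the ratio of the
Laplace transforms of any two order statistics, from samples of size at most $N$, is the same
throughout this family.

The difficulty of the problem comes from the finite endpoint. On the whole line, any two df's
satisfying $F^2(x)=F(x-1)$ give $X_{2,2}+Y\eqd X+Y_{2,2}$, and there are many such df's. On the
half-line (\ref{main}) is of Volterra type, and uniqueness is what one expects. Indeed, a local
condition on just one of the two df's is enough for it. Call $F\in\cD$ {\it regular} if $F(0)=0$,
$F\in C^\infty[0,\delta]$ for some $\delta>0$, and some right derivative of $F$ at $0$ is nonzero.

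\begin{theorem}\label{T2}
Let $F,G\in\cD$, let $F$ be regular, and let $1\le m<n$. If {\rm(\ref{main})} holds on $[0,T)$, where
$0<T\le\infty$, then $F=G$ on $[0,T)$.
\end{theorem}

For symmetry we obtain the following.

\begin{theorem}\label{T3}
Let $1\le m<n$ and $k=m+n$.

{\rm(a)} Let $X$ have a continuous law with $\Pb(X>0)=1/2$. Suppose that the conditional df's $F$ and
$G$ of $|X|$, given $X>0$ and given $X<0$, belong to $\cD$. Let $S_k$ be the number of positive
observations among $X_1,\dots,X_k$. If $F$ is regular, then $X$ is symmetric about zero iff
\begin{equation}\label{range}
|X_{1,k}|+|X_{k,k}|\ \text{ has the same law given $S_k=m$ as given $S_k=n$.}
\end{equation}
Regularity cannot be dropped: for any $N$ and $r$, some asymmetric law of this kind with a $C^r$
density satisfies {\rm(\ref{range})} for all $m<n\le N$.

{\rm(b)} Let the support of $X$ have endpoints $0$ and $1$, and let its df be regular. Then $X$ is
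symmetric about some point iff $X_{n+1,k}-X_{n,k}\eqd X_{m+1,k}-X_{m,k}$.

{\rm(c)} Let $X$ have any law with bounded support, and let $\bar X$ be the mean of $k\ge3$
observations. Then $X$ is symmetric about some point iff $|X_{1,k}-\bar X|\eqd|X_{k,k}-\bar X|$.
\end{theorem}

The choice of the interval $[0,1]$ in (b) is only a normalization. For $k=3$, part (b) is
Ahsanullah's characterization with the sample median in place of the center.

In the rest of the Introduction we describe the proof of Theorem \ref{T1}. We look for kernels $K_j$
such that $K_j*F$ is close to $F^j$ for several functions $F$ at once. At each stage $K_j*F$ is, up to
a small remainder, the $j$-th moment of a normal law with mean $F(x)$ and a small variance. Most of
this variance is then replaced by fast oscillations of $F$, whose cumulants also absorb the remainder.
This general plan is the convex integration method of Nash \cite{Nash}; compare De Lellis and
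Sz\'ekelyhidi \cite{DS}.

What has to be added is a way to keep all functions supported on the half-line. We build the
oscillations from short one-sided pulses, each with its own frequency. Deconvolution by such a pulse is
a differential operator. Hence the kernels can be corrected one frequency at a time, and the
corrections vanish near the origin. Different functions $F$ receive different frequencies, so a
correction made for one of them has almost no effect on the others.

Theorems \ref{T2} and \ref{T3} are proved in sections 2 and 3. Sections 4 and 5 contain the proof of
Theorem \ref{T1} and can be read independently.

\section{Uniqueness in the regular case}

We prove Theorem \ref{T2}. Put $Y=F^m$, $Z=G^m$, $\sigma=n/m>1$, and write $D=d/dx$. Near zero
$F(x)$ equals $x^\gamma$ times a smooth positive function, for some integer $\gamma\ge1$. Hence
$c=Y^{(\gamma m)}(0)>0$, while the lower derivatives of $Y$ vanish at $0$. The Volterra equation of the
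second kind
$$
cK+K*D^{\gamma m+1}Y=D^{\gamma m+1}F^n
$$
has a continuous solution on $[0,\delta]$, and $K(x)\sim c'x^{\gamma(n-m)-1}$ as $x\to0$, with $c'>0$.
Decrease $\delta$ so that $\delta<T$ and $K>0$ on $(0,\delta]$. Integrating $\gamma m+1$ times gives
$Y^\sigma=K*Y$ on $[0,\delta]$.

The factor $Y$ can be cancelled in convolutions on $[0,\delta]$. Indeed, if $Y*f=0$ with $f$ bounded,
then differentiation gives $cf+f*D^{\gamma m+1}Y=0$, and so $f=0$ a.e.

Now (\ref{main}) reads $Y*(K*Z-Z^\sigma)=0$. By right continuity $Z^\sigma=K*Z$ on $[0,\delta)$, and
in particular $Z$ is continuous there. We use a comparison argument of a type familiar for nonlinear
Volterra equations, cf.\ \cite{BO}. The shift $Y_\varepsilon=Y(\cdot-\varepsilon)$ solves the same
equation, and $Z>Y_\varepsilon$ on $(0,\varepsilon]$. At a first point $x\in(\varepsilon,\delta)$ with
$Z(x)=Y_\varepsilon(x)$ we would have
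$$
0=Z^\sigma(x)-Y_\varepsilon^\sigma(x)=K*(Z-Y_\varepsilon)(x)>0 .
$$
So there is no such point, and letting $\varepsilon\to0$ gives $Z\ge Y$. Exchanging $Y$ and $Z$, we get
$F=G$ on $[0,\delta)$.

Let $[0,x_0)$ be the largest interval on which $F=G$, and suppose that $x_0<T$. The functions
$h=Z-Y$ and $w=Z^\sigma-Y^\sigma$ vanish before $x_0$, and (\ref{main}) reads $Y*w=Y^\sigma*h$. Just to
the right of $x_0$ this identity involves only the values of $Y$ on $[0,\delta]$, so $w=K*h$ a.e.\ there.
By monotonicity $|w|\ge\sigma Y^{\sigma-1}(\delta/2)\,|h|$. Gronwall's lemma now gives $h=0$ on an
interval beyond $x_0$, a contradiction. \qed

\section{Characterizations of symmetry for known and unknown center}

We prove Theorem \ref{T3}. In each part symmetry clearly implies the stated equidistribution, so we
consider only the converse.

(a) Given $S_k=n$, the variables $|X_{k,k}|$ and $|X_{1,k}|$ are independent, with df's $F^n$ and $G^m$.
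The df of their sum has the primitive $F^n*G^m$. Thus (\ref{range}) is equivalent to (\ref{main}), and
the first claim follows from Theorem \ref{T2}. For the second, take two distinct df's $F,G$ from
Theorem \ref{T1}, with $r+1$ in place of $r$, and use the density $(F'(x)+G'(-x))/2$.

(b) Let $F$ and $G$ be the df's of $X$ and $1-X$. Both belong to $\cD$. For $0\le t\le1$,
$$
\E(X_{n+1,k}-X_{n,k}-t)_+=\binom kn\int F^n(x)\,(1-F(x+t))^m\,dx=\binom kn (F^n*G^m)(1-t).
$$
The same holds with $m$ and $n$ exchanged. Hence (\ref{main}) holds on $[0,1]$, and Theorem \ref{T2}
gives $X\eqd1-X$.

(c) We may assume that the support has endpoints $0$ and $1$. Put $Y_i=1-X_i$ and
$$
V_i=(k-1)Y_i+\sum_{j\ne i}X_j,\qquad V_i'=(k-1)X_i+\sum_{j\ne i}Y_j .
$$
Then $k(X_{k,k}-\bar X)=k-1-\min_iV_i$ and $k(\bar X-X_{1,k})=k-1-\min_iV_i'$. Since $V_i+V_j\ge2$ for
$i\ne j$, the events $\{V_i<1\}$ are disjoint, and so are the events $\{V_i'<1\}$. The hypothesis
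therefore implies that the laws of $V_1$ and $V_1'$ agree on $[0,1)$. With $f(s)=\E e^{-sX_1}$ and
$g(s)=\E e^{-sY_1}$ this gives
$$
\bigl|g((k-1)s)f^{k-1}(s)-f((k-1)s)g^{k-1}(s)\bigr|\le e^{-s},\qquad s>0 .
$$
Both supports contain $0$, so $f$ and $g$ are $e^{-o(s)}$ as $s\to\infty$. Fix $0<c<1$. The function
$\ell=\log(f/g)$ satisfies
$$
\ell(s)=o(s),\qquad \ell((k-1)s)-(k-1)\ell(s)=O(e^{-cs}).
$$
As $k-1\ge2$, the sequence $(k-1)^{-i}\ell((k-1)^is)$ tends to zero. Summing its increments gives
$\ell(s)=O(e^{-cs})$, and hence $f(s)-g(s)=O(e^{-cs})$.

For a nonzero signed measure $\mu$ with compact support,
$\limsup_{s\to\infty}s^{-1}\log|\int e^{-sx}d\mu|$ equals minus the left endpoint of its support, see
\cite[Ch.~6]{Boas}. So the laws of $X$ and $1-X$ agree on $[0,c)$ for each $c<1$, and they are equal.
\qed

\medskip

Part (b) has no analogue for unrestricted laws on the line. Let $\Psi(u)=\sqrt{2u-u^2}$. Choose $F$ on
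$[0,1]$ absolutely continuous and strictly increasing from $1/2$ to $\Psi(1/2)$, and extend it by
$F(x)=\Psi(F(x-1))$. This gives a df with $X_{2,2}\eqd X_{1,2}+1$. Consequently $X\eqd X_{1,2}+B$, where
$B$ is an independent Bernoulli$(1/2)$ variable. Since $B-1\eqd-B$, we obtain
$X_3-X_{2,2}\eqd X_{1,2}-X_3$, and for $t\ge0$
$$
\Pb(X_{3,3}-X_{2,3}>t)=3\Pb(X_3-X_{2,2}>t)=3\Pb(X_{1,2}-X_3>t)=\Pb(X_{2,3}-X_{1,3}>t).
$$
But symmetry would require $F(1/2)+\Psi^{-1}(F(1/2))=1$, which holds for only one value of $F(1/2)$.

\section{Approximate solutions in the general case}

Fix $N$ and $r$. In sections 4 and 5, the constants $C$ and those in $O(\cdot)$ depend only on $N$ and
$r$. The parameter $\lambda$ is always larger than a threshold that depends only on $N$ and $r$. We write
$$
\|f\|_{\mu,n}=\max_{0\le l\le n}\ \mu^{-l}\sup_{x\ne0}|f^{(l)}(x)| .
$$
By the Leibniz rule, $\|f_1f_2\|_{\mu,n}\le2^n\|f_1\|_{\mu,n}\|f_2\|_{\mu,n}$. We begin with three
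lemmas.

\begin{lemma}\label{L1}
There are $d\in\mathbb N$ and $\delta_0>0$, depending only on $N$, with the following property. If
$|y_3|,\dots,|y_N|\le\delta_0$, then some real trigonometric polynomial $\chi$ of degree at most $d$,
with $|\chi|\le C$, has the first $N$ cumulants $0,1,y_3,\dots,y_N$ when its argument is uniform on the
circle.
\end{lemma}

\begin{proof}
Let $z$ be a function on the circle with the standard normal law. The map
$\chi\mapsto(\E\chi^j)_{j\le N}$ is continuously differentiable on $L^N$. Its derivative at $z$ is onto,
because $1,z,\dots,z^{N-1}$ are linearly independent. By density, this derivative is invertible on some
$N$-dimensional space $V$ of trigonometric polynomials. By the implicit function theorem, for every $z'$
close to $z$, each moment vector close to the normal one is attained on a bounded subset of $z'+V$. Take
$z'$ to be a trigonometric polynomial.
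\end{proof}

We now fix the exponents
$$
b=5Nd,\quad a=240N+3,\quad A=a+2b+6,\quad q=2(r+1)A^2,\quad M=20Nq .
$$
Note that $(a-3)(q-2)\ge6M$ and $b<M/4$. Our pulse is the gamma density
$$
g(x)=\frac{x_+^{2M+1}e^{-x}}{(2M+1)!}.
$$
It belongs to $C^{2M}(\R)$, and $(1+D)^{2M+2}g$ is the unit mass at zero. The next lemma is a standard
quasi-interpolation argument, cf.\ \cite{MS}.

\begin{lemma}\label{L2}
Let $x_p=p\lambda^{-3}$, $p\in\mathbb Z$. For $2\le j\le N$ there is a polynomial $\pi_j$ of degree less
than $M$, independent of $\lambda$ and with $\pi_j(0)>0$, such that for $f\in C^M(\R)$ and
$u=\pi_j(\lambda^{-2}D)f$ we have
$$
\Bigl|\lambda^{-1}\sum_pu(x_p)\,g^j(\lambda^2(x-x_p))-f(x)\Bigr|\le C\lambda^{-M}\|f\|_{\lambda,M},
\qquad x\in\R .
$$
\end{lemma}

\begin{proof}
Let $\pi_j(z)$ be the Taylor polynomial of degree $M-1$ of $1/\int e^{-zy}g^j(y)\,dy$. Assume that
$\|f\|_{\lambda,M}=1$. Let $f_x$ be the Taylor polynomial of degree $M-1$ of $f$ at $x$, and put
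$u_x=\pi_j(\lambda^{-2}D)f_x$. Then
$$
\int u_x(x-\lambda^{-2}y)g^j(y)\,dy=f(x),\qquad |(u-u_x)(x-\lambda^{-2}y)|\le C\lambda^{-M}(1+|y|)^M .
$$
By the second relation we may replace $u$ by $u_x$ in the sum. It then becomes a Riemann sum, with step
$1/\lambda$, of the integral in the first relation. The $M$-th derivative of the integrand has $L^1$ norm
at most $C$. By the Poisson summation formula, the sum and the integral differ by $O(\lambda^{-M})$.
\end{proof}

\begin{lemma}\label{L3}
Let $f_1,f_2\in C^{q-2}(\R)$, and let $f_1$ be supported in an interval of length $3$. If
$|\nu|\ge\lambda^a$, then
$$
\Bigl|\int f_1(y)f_2(y)e^{i\nu y}dy\Bigr|\le C\lambda^{-6M}\|f_1\|_{\lambda^3,q-2}\|f_2\|_{\lambda^3,q-2}.
$$
The same bound holds for $\sup|(f_1e^{i\nu_1x})*(f_2e^{i\nu_2x})|$ if $|\nu_1-\nu_2|\ge\lambda^a$.
\end{lemma}

\begin{proof}
Integrate by parts $q-2$ times. Each integration gains a factor $\lambda^{3-a}$.
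\end{proof}

Next we define the approximate solutions. For $x\ge0$ put
$$
F_0(x)=(1-e^{-x})^q,\qquad v(x)=e^{-x}(1-e^{-x}),
$$
and let both vanish for $x<0$. Then $F_0\in C^{q-1}(\R)$ and $F_0'\ge v^q$. Fix a smooth nondecreasing
function $\zeta$ that equals $0$ on $(-\infty,1]$, equals $e^{-1/(x-1)}$ just to the right of $1$, and
equals $1$ on $[2,\infty)$. It satisfies $|\zeta^{(l)}|\le C\zeta^{1-1/(2M)}$ for $l\le M$. For small
$\rho>0$ define the variance function
$$
s_\rho=v^{4q}-\zeta\Bigl(\frac v{2\rho}\Bigr)(v^{4q}-\rho^{4q}).
$$
It equals $v^{4q}$ where $v\le2\rho$, and $\rho^{4q}$ where $v\ge4\rho$. Moreover,
\begin{equation}\label{s}
\min(v,\rho)^{4q}\le s_\rho\le C\min(v,\rho)^{4q},\qquad \|s_\rho\|_{1/\rho,2M}\le C .
\end{equation}
Let $H_j(y,s)$ be the $j$-th moment of the normal law with mean $y$ and variance $s$. It is a polynomial
in $y$ and $s$, and $H_j(y,0)=y^j$.

Put $\rho=\lambda^{-1/A}$. A {\it $\lambda$-system} consists of a list $\cF$ of at most $\log\lambda$
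real functions, together with real kernels $K_2,\dots,K_N$. All of them vanish on $(-\infty,0]$, and the
following hold for each $F\in\cF$ and $2\le j\le N$.

\begin{enumerate}
\item[(S1)] $F-F_0$ is in $C^{2M}(\R)$, has compact support in $(0,\log\lambda]$, and
$\|F-F_0\|_{\lambda,2M}\le1-\rho$.
\item[(S2)] $K_j\in C^{q-2}(\R)$ and $\|K_j\|_{\lambda,q-2}\le\lambda^M$. On $[\log\lambda,\infty)$ the
kernel $K_j$ is a polynomial in $e^{-x}$ of degree at most $M$.
\item[(S3)] The remainder $R_j=K_j*F-H_j(F,s_\rho)$ is in $C^M(\R)$, is supported in
$J_\rho=[\rho^3,3\log(1/\rho)]$, and $\|R_j\|_{\lambda,M}\le\rho^{M/2}$.
\end{enumerate}

\begin{proposition}
Take a $\lambda$-system and write each entry of its list twice. One can add a function $U$ to each entry
of the doubled list, and a function $\kappa_j$ to each kernel, so that the result is a
$\lambda^A$-system. Each $U$ satisfies
\begin{equation}\label{small}
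|U^{(l)}|\le\rho^{q/2}v^q,\qquad 0\le l\le r,
\end{equation}
and the functions $U,\widetilde U$ added to the two copies of an entry satisfy
\begin{equation}\label{apart}
\|U-\widetilde U\|_{L^2}\ge\rho^{2q}.
\end{equation}
\end{proposition}

We prove the Proposition in section 5. First we deduce the main result from it.

\begin{proof}[Proof of Theorem \ref{T1}]
Take $\lambda_0$ large, and put $\lambda_{k+1}=\lambda_k^A$ and $\rho_k=\lambda_k^{-1/A}$. The Laplace
transform of $F_0$ is $1/Q$, where $Q(z)=z(z+1)\cdots(z+q)/q!$. Start from the list $\{F_0\}$ and the
kernels
$$
K_j=Q(D)H_j(F_0,s_{\rho_0}).
$$
For $j\ge2$ the function $H_j(F_0,s_{\rho_0})$ vanishes at $0$ to order at least $2q$. Hence
$K_j\in C^{q-2}(\R)$ and $R_j=0$. Also $\|K_j\|_{\lambda_0,q-2}\le C\lambda_0^{q+1}$, and for
$x\ge\log\lambda_0$ the kernel is a polynomial in $e^{-x}$ of degree at most $4qN$. So this is a
$\lambda_0$-system.

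Iterating the Proposition gives a binary tree of functions, whose $k$-th level is the list of a
$\lambda_k$-system with kernels $K_{j,k}$. By (\ref{small}), the functions $F_k$ along any branch converge
in $C^r$ to a limit $F$ with
$$
|(F-F_0)^{(l)}|\le\tfrac12v^q,\qquad 0\le l\le r .
$$
Thus $F'\ge F_0'/2$, and $F$ is a df with the properties stated in the theorem.

Suppose that two branches separate on leaving level $k$. By (\ref{apart}) and (\ref{small}), the $L^2$
distance between their limits is at least $\rho_k^{2q}-2\sum_{l>k}\rho_l^{q/2}$. This is positive, since
$\rho_{l+1}=\rho_l^A$ and $A>4$. So there are continuum many limits.

Finally, let $(F_k)$ and $(G_k)$ be two branches, and let $K_{1,k}$ be the unit mass at zero. Convolution
on the half-line is commutative and associative, so
$$
(K_{n,k}*F_k)*(K_{m,k}*G_k)=(K_{m,k}*F_k)*(K_{n,k}*G_k),\qquad 1\le m,n\le N .
$$
By (S3) and (\ref{s}), $K_{j,k}*F_k\to F^j$ and $K_{j,k}*G_k\to G^j$ uniformly. Letting $k\to\infty$ gives
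(\ref{main}). The kernels themselves need not converge.
\end{proof}

\section{The inductive step and its error}

We prove the Proposition. From now on $\cF$ is the doubled list. The new system has the parameters
$\lambda^A$ and $1/\lambda$ in place of $\lambda$ and $\rho$.

\medskip\noindent{\it Step 1. The cumulants to be produced.}
The variance to be removed is
$$
t=s_\rho-s_{1/\lambda}=\zeta(\lambda v/2)\,(s_\rho-\lambda^{-4q})\ge0 .
$$
It is supported in $\{v\ge2/\lambda\}\subset[2/\lambda,\log\lambda]$. On this set
$s_\rho-\lambda^{-4q}\ge s_\rho/2$ and $|s_\rho^{(l)}|\le C\lambda^ls_\rho$. Also
$v\ge\rho^4\ge4/\lambda$ on $J_\rho$. Therefore
\begin{equation}\label{t}
|t^{(l)}|\le C\lambda^l\,t^{1-1/(2M)}\quad(l\le M),\qquad
t\ge\tfrac12\rho^{16q}\ge\lambda^{-M}\ \text{ on }J_\rho .
\end{equation}

Fix $F\in\cF$. Apply the polynomials that express cumulants through moments to the vector
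$(F,K_2*F,\dots,K_N*F)$. The result has the form $(F,\,s_\rho+e_2,\,e_3,\dots,e_N)$. Each $e_j$ is a
polynomial in $F,s_\rho,R_2,\dots,R_N$, and each of its monomials contains a remainder. So $e_j$ is
supported in $J_\rho$, and $\|e_j\|_{\lambda,M}\le C\rho^{M/2}$. Put
$$
t_2=t+e_2,\qquad t_j=e_j\ \ (j\ge3),\qquad
c_{pj}=\lambda^{-1}\bigl(\pi_j(\lambda^{-2}D)t_j\bigr)(x_p).
$$
By (\ref{t}),
$$
|\lambda c_{p2}-\pi_2(0)t(x_p)|\le C\lambda^{-1}t(x_p)^{1-1/(2M)}+C\rho^{M/2}\,{\bf1}\{x_p\in J_\rho\}.
$$
Call $p$ {\it active} if $t(x_p)\ge\lambda^{-M}$. For an inactive $p$ we have $x_p\notin J_\rho$, so
$\lambda|c_{p2}|\le C\lambda^{-M}$ and $c_{pj}=0$ for $j\ge3$. For an active $p$, using $M/2\ge20q$, we get
$$
t(x_p)/C\le\lambda c_{p2}\le Ct(x_p).
$$
Moreover, for $j\ge3$ the number $c_{pj}$ vanishes unless $x_p\in J_\rho$, and in that case
$$
|c_{pj}|\,c_{p2}^{-j/2}\le C\lambda^{N/2}\rho^{M/2-8qN}=C\rho^{2qN-AN/2}\le\delta_0 .
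$$
By Lemma \ref{L1} and scaling, each active $p$ has a real trigonometric polynomial $\chi_p$ of degree at
most $d$ with cumulants $0,c_{p2},\dots,c_{pN}$. By (\ref{s}),
\begin{equation}\label{chi}
|\chi_p|\le C\,t(x_p)^{1/2}\le C\rho^qv^q(x_p).
\end{equation}

Let $g_p(x)=g(\lambda^2(x-x_p))\,(1-\zeta(x-x_p))$. This function is supported in $[x_p,x_p+2]$ and
satisfies $\|g_p\|_{\lambda^2,2M}\le C$. It differs from $g(\lambda^2(x-x_p))$ by $O(e^{-\lambda})$. Define
$$
P(x,\theta)=\sum_{p\ \rm active}g_p(x)\,\chi_p(\theta_p).
$$
Let the phases $\theta_p$ be independent and uniform. Cumulants of independent variables add, so
$P(x,\cdot)$ has mean zero and, by Lemma \ref{L2}, its $j$-th cumulant is
\begin{equation}\label{cum}
\sum_{p\ \rm active}c_{pj}\,g_p^j(x)=t_j(x)+O(\lambda^{-M}),\qquad 2\le j\le N .
\end{equation}

\medskip\noindent{\it Step 2. The frequencies.}
Carry out Step 1 for every entry of $\cF$, and regard the active indices of different entries as distinct.
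Together they form a set $I$ with $|I|\le2\lambda^3\log^2\lambda\le\lambda^4$. Let
$$
\cA=\Bigl\{\alpha\in\mathbb Z^I:\ \sum_p|\alpha_p|\le Nd\Bigr\},\qquad
|\cA|\le(2\lambda^4+1)^{Nd}\le\lambda^b .
$$
Let $\cA_F$ consist of the nonzero $\alpha\in\cA$ supported on the indices of the entry $F$. These sets are
disjoint.

Choose $\omega\in\{1,\dots,\lceil\lambda^{2b}\rceil\}^I$ so that the integers $\alpha\cdot\omega$,
$\alpha\in\cA$, are distinct. This is possible: there are fewer than $\lambda^{2b}$ pairs, and for a random
$\omega$ each pair collides with probability at most $\lambda^{-2b}$. Put
$\nu_\alpha=\lambda^a\,\alpha\cdot\omega$. Then
\begin{equation}\label{freq}
|\nu_\alpha-\nu_{\alpha'}|\ge\lambda^a\quad(\alpha\ne\alpha'),\qquad \nu_0=0,\qquad
|\nu_\alpha|\le\Lambda:=\lambda^{a+2b+1}.
\end{equation}

For a fixed entry $F$, expand in the phases:
\begin{equation}\label{exp}
H_j\bigl(F(x)+P(x,\theta),\,s_{1/\lambda}(x)\bigr)
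=T_{j0}(x)+\sum_{\alpha\in\cA_F}T_{j\alpha}(x)e^{i\alpha\cdot\theta}.
\end{equation}
By (\ref{chi}), $\|P(\cdot,\theta)\|_{\lambda^2,2M}\le C\lambda^4\rho^q\le1$. The $T_{j\alpha}$ are Fourier
coefficients of the left side of (\ref{exp}), so $\|T_{j\alpha}\|_{\lambda^2,2M}\le C$.

For $\alpha\in\cA_F$ choose an index $p(\alpha)=p(-\alpha)$ with $\alpha_{p(\alpha)}\ne0$. Where
$g_{p(\alpha)}(x)=0$, the left side of (\ref{exp}) does not depend on $\theta_{p(\alpha)}$. Hence
$T_{j\alpha}$ is a $C^{2M}$ function supported in $[x_{p(\alpha)},x_{p(\alpha)}+2]$.

The term $T_{j0}(x)$ is the $j$-th moment of the sum of $F(x)+P(x,\cdot)$ and an independent centered normal
variable of variance $s_{1/\lambda}(x)$. By (\ref{cum}), the cumulants of this sum are
$(F,s_\rho+e_2,e_3,\dots,e_N)+O(\lambda^{-M})$. They are bounded, so returning to moments gives
\begin{equation}\label{mean}
T_{j0}=K_j*F+O(\lambda^{-M}).
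\end{equation}

\medskip\noindent{\it Step 3. The new functions and kernels.}
Write $P(x,\theta)=\sum_{\alpha\in\cA_F}\beta^0_\alpha\,g_{p(\alpha)}(x)e^{i\alpha\cdot\theta}$, where
$\beta_\alpha^0=0$ unless $\alpha$ has a single nonzero coordinate. Every frequency in (\ref{exp}) has to be
present in the new function, so that a kernel can reproduce it. We therefore put
$\beta_\alpha=\beta^0_\alpha$ if $|\beta_\alpha^0|\ge\lambda^{-M}$, and $\beta_\alpha=\lambda^{-M}$ otherwise.
Since $\rho\ge1/\lambda$ and $v(x_p)\ge1/\lambda$ for active $p$, (\ref{chi}) gives
\begin{equation}\label{beta}
\lambda^{-M}\le|\beta_\alpha|\le C\rho^qv^q(x_{p(\alpha)}).
\end{equation}

Fix a real $\varphi\in C_c^\infty(1,2)$ with integral $1$ whose moments of orders $1,\dots,M-1$ vanish, and
let $\varphi_\lambda(x)=\lambda^3\varphi(\lambda^3x)$. By Taylor's formula,
\begin{equation}\label{pred}
\varphi_\lambda*T_{j\alpha}=T_{j\alpha}+O(\lambda^{-M}),\qquad\alpha\in\cA_F .
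\end{equation}
Define
$$
W_{j\alpha}(x)=\beta_\alpha^{-1}\lambda^2\,
\bigl[(1+\lambda^{-2}D)^{2M+2}(\varphi_\lambda*T_{j\alpha})\bigr](x+x_{p(\alpha)}).
$$
This function is smooth and supported in $[\lambda^{-3},3]$. Placing at most $2M$ derivatives on $T_{j\alpha}$
and the rest on $\varphi_\lambda$, we find
\begin{equation}\label{W}
\|W_{j\alpha}\|_{\lambda^3,M}\le C\lambda^{M+4}\le\lambda^{2M}.
\end{equation}
Recall that $(1+D)^{2M+2}g$ is the unit mass at zero. So the convolution of $W_{j\alpha}$ with
$\beta_\alpha\,g(\lambda^2(\cdot-x_{p(\alpha)}))$ is exactly $\varphi_\lambda*T_{j\alpha}$. With (\ref{pred})
this gives
\begin{equation}\label{match}
W_{j\alpha}*(\beta_\alpha g_{p(\alpha)})=T_{j\alpha}+O(\lambda^{-M}).
\end{equation}
Now put
$$
U^0=\sum_{\alpha\in\cA_F}\beta_\alpha\,g_{p(\alpha)}(x)e^{i\nu_\alpha x},\qquad
\kappa_j^0=\sum_{F\in\cF}\ \sum_{\alpha\in\cA_F}W_{j\alpha}(x)e^{i\nu_\alpha x}.
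$$
These functions are real, since the terms for $\alpha$ and $-\alpha$ are conjugate. The function $U^0$ depends
on the entry $F$, while $\kappa_j^0$ is common to all entries.

A last small correction will make the new remainders compactly supported. Fix real
$\psi_0,\dots,\psi_M\in C_c^\infty(1,2)$ with $\int\psi_l(x)e^{l'x}dx={\bf1}\{l=l'\}$ for $0\le l,l'\le M$. Let
$U$ and $\kappa_j$ be the images of $U^0$ and $\kappa_j^0$ under
$$
f\mapsto f-\sum_{l=0}^M\psi_l\int f(x)e^{lx}dx .
$$
Then
\begin{equation}\label{orth}
\int U(x)e^{lx}dx=\int\kappa_j(x)e^{lx}dx=0,\qquad 0\le l\le M .
\end{equation}
On the support of $U^0$ we have $e^{lx}\le C\lambda^M$. Hence Lemma \ref{L3}, with (\ref{freq}), (\ref{beta})
and (\ref{W}), bounds all coefficients of the $\psi_l$ by $C\lambda^{b-4M}$. Thus
\begin{equation}\label{corr}
\|U-U^0\|_{1,2M}+\|\kappa_j-\kappa_j^0\|_{1,2M}\le\lambda^{-3M}.
\end{equation}

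\medskip\noindent{\it Step 4. The size of the perturbations.}
The function $U$ is supported in $[2/\lambda,\log\lambda+2]$, and $\kappa_j$ is supported in
$[\lambda^{-3},3]$. From (\ref{freq}), (\ref{beta}), (\ref{W}) and (\ref{corr}) we get
\begin{equation}\label{size}
\|U\|_{\Lambda,2M}\le C\lambda^b\rho^q\le1/\lambda,\qquad\|\kappa_j\|_{\Lambda,M}\le C\lambda^{b+2M}.
\end{equation}
Since $\Lambda\le\lambda^A$ and $\rho\ge2/\lambda$, the new system satisfies (S1) and (S2). Its list has at most
$2\log\lambda\le\log\lambda^A$ entries.

On the support of $g_p$ we have $v\ge e^{-2}v(x_p)$. Hence $|U^{(l)}|\le C\lambda^{b+Ar}\rho^qv^q$ for $l\le r$.
As $\rho^{q/2}=\lambda^{-A(r+1)}$ and $b<A$, this proves (\ref{small}).

To prove (\ref{apart}), expand $\|U^0-\widetilde U^0\|_{L^2}^2$. All frequencies involved are distinct, so by
Lemma \ref{L3} the cross terms total $O(\lambda^{2b-6M})$. Since $|\beta_\alpha|\ge|\beta_\alpha^0|$, Parseval's
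identity and (\ref{cum}) show that the diagonal terms of each copy total at least
$$
\int_1^2\sum_pc_{p2}\,g_p^2\,dx=\int_1^2(t+e_2)\,dx+O(\lambda^{-M})=\rho^{4q}(1+o(1)),\qquad\lambda\to\infty .
$$
There are two copies, so (\ref{apart}) follows from this and (\ref{corr}).

\medskip\noindent{\it Step 5. The new remainder.}
It remains to check (S3) for
\begin{align}
R_j^+&=(K_j+\kappa_j)*(F+U)-H_j(F+U,s_{1/\lambda})\notag\\
&=\bigl[R_j+H_j(F,s_\rho)-H_j(F+U,s_{1/\lambda})\bigr]+K_j*U+\kappa_j*(F+U).\label{R}
\end{align}

We first find its support. The bracket vanishes outside the supports of $R_j$, $t$ and $U$. Both convolutions
in (\ref{R}) vanish for $x\le\lambda^{-3}$. On $[\log\lambda+2,\infty)$ the functions $K_j$ and $F+U$ are
polynomials in $e^{-x}$ of degree at most $M$. By (\ref{orth}), both convolutions therefore vanish for
$x\ge2\log\lambda+5$. So $R_j^+$ is supported in $J_{1/\lambda}$.

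Next we bound its size. We use Lemma \ref{L3} with (\ref{freq}), (S1), (S2) and (\ref{W}), and we use
(\ref{corr}) for the corrections. This gives
$$
K_j*U=O(\lambda^{-M}),\qquad\kappa_j*F=O(\lambda^{-M}).
$$
In $\kappa_j*U$, the pairs of terms with different frequencies total $O(\lambda^{2b-4M})$ by Lemma \ref{L3}. The
corrections contribute $O(\lambda^{b-M})$ by (\ref{corr}) and (\ref{size}). The pairs with equal frequencies are
evaluated by (\ref{match}). Thus
$$
\kappa_j*U=\sum_{\alpha\in\cA_F}T_{j\alpha}(x)e^{i\nu_\alpha x}+O(\lambda^{b-M}).
$$
On the other hand, $U(x)=P(x,\lambda^a\omega x)+O(\lambda^{b-M})$. Setting $\theta=\lambda^a\omega x$ in
(\ref{exp}) and using (\ref{mean}), we obtain
$$
H_j(F+U,s_{1/\lambda})=K_j*F+\sum_{\alpha\in\cA_F}T_{j\alpha}(x)e^{i\nu_\alpha x}+O(\lambda^{b-M}).
$$
Subtraction gives $\sup|R_j^+|\le C\lambda^{b-M}$.

For the derivatives a rough estimate suffices. In the convolutions in (\ref{R}), place all derivatives on $U$
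and on $\kappa_j$, respectively. By (\ref{size}), $R_j^+\in C^M(\R)$ and $\|R_j^+\|_{\Lambda,M}\le\lambda^{4M}$.
Hence
$$
\sup|D^MR_j^+|\le\lambda^{(a+2b+5)M}=\lambda^{-M}(\lambda^A)^M .
$$
The Landau--Kolmogorov inequality states that
$\sup|f^{(l)}|\le C(\sup|f|)^{1-l/M}(\sup|f^{(M)}|)^{l/M}$ for $0\le l\le M$. It yields
$$
\|R_j^+\|_{\lambda^A,M}\le C\lambda^{b-M}\le(1/\lambda)^{M/2}.
$$
This is (S3) for the new system. The Proposition, and with it Theorem \ref{T1}, is proved. \qed

\section{Discussion}

Table 1 collects the conclusions about symmetry.

\begin{table}[h]\centering
\caption{Variants of Ahsanullah's characterization.}
\medskip\small
\begin{tabular}{|p{4.0cm}|p{1.7cm}|p{4.2cm}|p{4.2cm}|}\hline
Property & Center & Characterizes symmetry & Fails \\ \hline
Sum of the absolute extremes, (\ref{range}) & known & in the setting of Theorem \ref{T3}(a), if $F$ is regular &
for some $C^r$ densities, for all $m<n\le N$ at once \\ \hline
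Two mirrored spacings & unknown & for bounded support with a regular endpoint &
for $k=3$ and some laws on the whole line \\ \hline
Extremes measured from the mean, $k\ge3$ & unknown & for every law with bounded support &
no counterexample is claimed \\ \hline
\end{tabular}
\end{table}

By the Glivenko--Cantelli theorem for $U$-empirical df's \cite{HJS}, a Kolmogorov-type statistic built from any
row has a positive limit under each asymmetric law described in the third column. Under the laws in the last
column it tends to zero, as it does under symmetry. For the first row, combining finitely many orders does not
remove this defect.

The number $N$ in Theorem \ref{T1} cannot be infinite. Suppose that $F,G\in\cD$ satisfy (\ref{main}) for $m=1$
and all $n$, and let $c=\int e^{-x}dF/\int e^{-x}dG$. Then
$$
\int_0^1u^{n-1}\bigl(e^{-F^{-1}(u)}-c\,e^{-G^{-1}(u)}\bigr)du=0,\qquad n\ge1 .
$$
So $F^{-1}-G^{-1}$ is constant, and the common left endpoint gives $F=G$. Note also that Theorem \ref{T1}
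concerns the separate laws of order statistics. Their joint law carries more information; see \cite{CLX} for
identification results based on it.

Several questions remain open. We do not know whether the df's in Theorem \ref{T1} can have bounded support, or
be infinitely differentiable. In the latter case Theorem \ref{T2} shows that they would have to be flat at zero.
We also do not know whether regularity can be dropped in Theorem \ref{T3}(b). There $G$ is the reflection of $F$,
so the two df's cannot be given different frequencies. Finally, the efficiencies of the tests suggested by
Theorem \ref{T3} have not been computed here.

\begin{thebibliography}{99}

\bibitem{Ahs} Ahsanullah, M.: On some characteristic property of symmetric distributions.
Pakist. J. Statist. {\bf 8}, 19--22 (1992).

\bibitem{BS} Balakrishnan, N., Selvitella, A.: Symmetry of a distribution via symmetry of order statistics.
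Statist. Probab. Lett. {\bf 129}, 367--372 (2017).

\bibitem{BH} Baringhaus, L., Henze, N.: A characterization of and new consistent tests for symmetry.
Commun. Statist. Theory Meth. {\bf 21}, 1555--1566 (1992).

\bibitem{Boas} Boas, R.P.: Entire functions. Academic Press, New York (1954).

\bibitem{BO} Bushell, P.J., Okrasi\'nski, W.: Nonlinear Volterra integral equations with convolution kernel.
J. London Math. Soc. {\bf 41}, 503--510 (1990).

\bibitem{CLX} Cho, J., Luo, Y., Xiao, R.: Deconvolution from two order statistics.
Quantitative Economics {\bf 15} (2024).

\bibitem{DS} De Lellis, C., Sz\'ekelyhidi, L.: Dissipative continuous Euler flows.
Invent. Math. {\bf 193}, 377--407 (2013).

\bibitem{HJS} Helmers, R., Janssen, P., Serfling, R.: Glivenko--Cantelli properties of some generalized empirical
df's and strong convergence of generalized $L$-statistics. Probab. Theory Rel. Fields {\bf 79}, 75--93 (1988).

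\bibitem{KY} Konstantopoulos, T., Yuan, L.: Does the ratio of Laplace transforms of powers of a function identify
the function? arXiv:1909.01884, version of September 2020.

\bibitem{Lin} Linnik, Yu.V.: Linear forms and statistical criteria. I, II.
Ukrainian Math. J. {\bf 5}, 207--243, 247--290 (1953).

\bibitem{LX} Luo, Y., Xiao, R.: Identification of auction models using order statistics.
Technical Report tecipa-630, University of Toronto (2019).

\bibitem{MS} Maz'ya, V., Schmidt, G.: Approximate approximations. Amer. Math. Soc., Providence (2007).

\bibitem{MO1} Milo\v sevi\'c, B., Obradovi\'c, M.: Characterization based symmetry tests and their asymptotic
efficiencies. Statist. Probab. Lett. {\bf 119}, 155--162 (2016).

\bibitem{MO2} Milo\v sevi\'c, B., Obradovi\'c, M.: Comparison of efficiencies of some symmetry tests around an
unknown center. arXiv:1710.10261 (2017).

\bibitem{Nash} Nash, J.: $C^1$ isometric imbeddings. Ann. of Math. {\bf 60}, 383--396 (1954).

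\bibitem{Nik} Nikitin, Ya.Yu.: Tests based on characterizations, and their efficiencies: a survey.
arXiv:1707.01522 (2017).

\bibitem{NA} Nikitin, Ya.Yu., Ahsanullah, M.: New $U$-empirical tests of symmetry based on extremal order
statistics, and their efficiencies. In: Mathematical Statistics and Limit Theorems, 231--248. Springer (2015).
arXiv:1403.7517.

\end{thebibliography}
\end{document}
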